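\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\US}{\mathsf{US}}
\newcommand{\AS}{\mathsf{AS}}

\title{Supported Low-Bandwidth Matrix Multiplication:\\ A Short Proof Without Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Korhonen, Studen\'y, Suomela and Vahidi (SIROCCO 2025) showed that $n$ computers, each sending and receiving one message per round, can compute a sparse part of the product of two sparse $n\times n$ matrices in $O(d^{1.867})$ rounds over semirings and $O(d^{1.832})$ rounds over fields. The relevant positions of the two factors and the product are known in advance. Two of these three matrices have at most $d$ such positions in each row and column, and the third has at most $dn$ in total. Their proof extracts dense clusters and treats the remainder with a second algorithm. So does the recent $O(d^{3/2})$-round algorithm of Gupta, Suomela and Vahidi for three uniformly sparse matrices.

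We give a one-page proof of the SIROCCO theorem, with the bound $O(d^{9/5})$ over every semiring. It has no clusters and no remainder. An explicit rule distributes the scalar products, the inputs are sent directly to the computers that need them, and partial sums are sent directly back. The only outside result used is K\H{o}nig's edge-coloring theorem. With two short additions, the same construction gives $O(d^{3/2})$ rounds under the same assumptions.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main theorem of Gupta, Korhonen, Studen\'y, Suomela and Vahidi \cite[Theorem 4.2]{GKSSV}, their subquadratic upper bound for sparse matrix multiplication in the supported low-bandwidth model. The whole argument is in \cref{sec:main}. The other results of that paper, namely its $O(d^2+\log n)$ upper bounds and its lower bounds, are not considered here.

\subsection{Setting and prior work}

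A network of $n$ computers has to find specified elements of $X=AB$, where $A$ and $B$ are $n\times n$ matrices. A computer can send one message and receive one message per round, and a message carries one matrix element. The model is \emph{supported}: the positions that may be nonzero in $A$ and $B$, and the positions requested in $X$, are known beforehand.

A set of positions is \emph{uniformly sparse} ($\US$) if no row or column contains more than $d$ of them, and \emph{average-sparse} ($\AS$) if there are at most $dn$ of them. As in \cite{GKSSV}, we write $[\US:\US:\AS]$ for the instances in which some two of $A$, $B$, $X$ are uniformly sparse and the third is average-sparse. This includes the case $[\US:\US:\US]$, in which all three are uniformly sparse. \Cref{tab:summary} lists the known bounds that do not depend on $n$.

\begin{table}[t]
\centering
\caption{Round complexity in the supported low-bandwidth model}\label{tab:summary}
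\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Instances, as stated & Semirings & Fields & Reference\\
\midrule
$[\US:\US:\US]$ & $O(d^{1.927})$ & $O(d^{1.907})$ & \cite{GHKSS}\\
$[\US:\US:\AS]$ & $O(d^{1.867})$ & $O(d^{1.832})$ & \cite{GKSSV}\\
$[\US:\US:\US]$ & $O(d^{3/2})$ & $O(d^{3/2})$ & \cite{GSV}\\
\midrule
$[\US:\US:\AS]$ & $O(d^{9/5})$ & $O(d^{9/5})$ & \cref{thm:main}\\
$[\US:\US:\AS]$ & $O(d^{3/2})$ & $O(d^{3/2})$ & \cref{thm:fast}\\
\bottomrule
\end{tabular}
\end{table}

All three earlier algorithms separate a dense part from a sparse part. In \cite{GHKSS,GKSSV}, an extremal lemma finds a cluster with many scalar products. It is iterated with numerically tuned parameters, and the clusters are passed to a dense multiplication algorithm. In \cite{GKSSV} the leftover products are then routed with the help of broadcast trees.

The closest earlier work, and the simplest earlier proof that we know, is by Gupta, Suomela and Vahidi \cite{GSV}. They repeatedly remove $d^{3/2}$ requested positions that fit in a $d\times d$ submatrix, and give each such cluster to a team of $\sqrt d$ computers. A second procedure computes the remaining positions. Their analysis has three load-balancing arguments: one within the teams, one for the computers that forward the inputs, and one for the placement of the outputs.

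\subsection{Contribution 1: a simpler proof}

We show that $[\US:\US:\AS]$ can be solved in $O(d^{9/5})$ rounds over any semiring (\cref{thm:main}). Since $9/5<1.832$, this contains both bounds of \cite[Theorem 4.2]{GKSSV}.

The proof consists of one counting lemma. It divides the scalar products into at most $2n$ jobs so that each job involves $O(d^{9/5})$ matrix elements and each element is involved in $O(d^{4/5})$ jobs. Every element can then be sent straight to the jobs that need it. The jobs are obtained by listing the products, sorting them, and cutting lists into pieces, and every choice along the way is arbitrary. There is no search for dense submatrices, no second procedure, no greedy balancing and no forwarding.

\subsection{Contribution 2: exponent \texorpdfstring{$3/2$}{3/2} from the same construction}

The exponent $9/5$ is weaker than that of \cite{GSV}, but the method is not limited to it. If one of the arbitrary choices is made carefully, and the forwarding step of \cite{GSV} is added, we obtain $O(d^{3/2})$ rounds for $[\US:\US:\AS]$ over any semiring (\cref{thm:fast}). The exponent $3/2$ is due to \cite{GSV}, where it is stated for $[\US:\US:\US]$. What we add is a proof with a single kind of job that covers all placements of the average-sparse matrix at once. \Cref{thm:main} does not depend on this part.

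\subsection{Key conceptual message: clusters need not be found}

A scalar product corresponds to a triangle in a tripartite graph. We collect similar triangles on a common edge into a \emph{bundle}, and hand the bundle to the third node of any one of its own triangles. All bundles handed to a node lie close to that node, so they draw their other edges from one small set. This holds whether the bundles are large or consist of single triangles. Hence dense and sparse regions never have to be told apart.

\subsection{Related work}

Several ingredients are borrowed. The triangle formulation comes from \cite{GHKSS}. The fact that the neighborhood of one node spans only a $d\times d$ submatrix is used in both \cite{GHKSS} and \cite{GSV}. Cutting the work of each node into pieces of a fixed size, $O(n)$ pieces in total, is the virtual-node device of \cite[Section 3.2]{GKSSV}. Scheduling by edge coloring appears in \cite{GKSSV,GSV}.

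Describing an algorithm by a partition of the products, with one stage that spreads inputs and one that gathers sums, is standard; see Ballard et al.\ \cite{BDKS}. Splitting nodes into groups and assigning work by tuples of groups is familiar from the congested clique \cite{DLP,CKKLPS}, although our groups are chosen separately at each node. In \cref{sec:fast}, the coloring argument is that of Lov\'asz \cite{Lovasz}, and the $\sqrt d$ colors play a role similar to the teams of \cite{GSV}. We have not seen the assignment of bundles to leaders in earlier work.

\subsection{Open questions for future work}

Our jobs depend on the support, so we make no progress on removing it, a question raised in \cite{GHKSS,GKSSV,GSV}. We also do not know whether $O(d^{3/2})$ rounds can be reached with direct messages alone, that is, without the relays of \cref{sec:fast}.

\section{Preliminaries}

We use the model of \cite{GHKSS,GKSSV}. Local computation and memory are free, and $d\ge1$ is an integer. The matrices are over a semiring, not necessarily commutative. Their elements, products and partial sums each fit in one $O(\log n)$-bit message.

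\subsection{Supported model and indicator matrices}

The support consists of $0/1$-matrices $\hat A$, $\hat B$, $\hat X$. The inputs $A$ and $B$ vanish wherever $\hat A$ and $\hat B$ do, and $X_{ik}$ is requested if $\hat X_{ik}=1$. Sparsity assumptions refer to these three matrices.

Each marked position has a \emph{holder}: the computer that starts with that element of $A$ or $B$, or has to report that element of $X$. A computer holds at most $d$ positions of each matrix. The support and the holders are known to everyone, so anything that depends only on them can be fixed without communication.

\subsection{Tripartite graph and triangles}

Index the matrices as $A_{ij}$, $B_{jk}$, $X_{ik}$ with $i\in I$, $j\in J$, $k\in K$, where $I,J,K$ are disjoint sets of size $n$. Form the graph on $I\cup J\cup K$ with one edge for each marked position. The edges of $\hat A$ and $\hat B$ are \emph{input edges}, and those of $\hat X$ are \emph{output edges}. For every output edge $\{i,k\}$ we have
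\begin{equation}\label{eq:sum}
X_{ik}=\sum_{j\,:\,\{i,j,k\}\text{ is a triangle}} A_{ij}B_{jk}.
\end{equation}
A \emph{job} is a set of triangles. It \emph{uses} an edge if one of its triangles contains that edge.

In an instance of $[\US:\US:\AS]$, the two uniformly sparse matrices share exactly one of the index sets $I,J,K$. Call the nodes of that set \emph{apexes}. An edge is a \emph{leg} if it contains an apex, and a \emph{base} otherwise. Thus each triangle has one apex, two legs and one base, and the bases are the positions of the average-sparse matrix. The sparsity assumptions now read as follows.
\begin{itemize}
\item There are $n$ apexes and at most $dn$ bases.
\item An apex has at most $d$ neighbors in each of the other two index sets. In particular, it lies in at most $d^2$ triangles.
\item Any other node is adjacent to at most $d$ apexes.
\end{itemize}
We use nothing else about the instance, so it will not matter which matrix is the average-sparse one.

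\subsection{Scheduling messages}

\begin{lemma}\label{lem:schedule}
Consider a collection of messages whose senders and recipients are known in advance. If every computer sends at most $\Delta$ and receives at most $\Delta$ of them, they can be delivered in $\Delta$ rounds.
\end{lemma}
\begin{proof}
The messages are the edges of a bipartite multigraph of senders and recipients, with maximum degree at most $\Delta$. By K\H{o}nig's theorem \cite{Konig}, the edges of such a multigraph can be partitioned into $\Delta$ matchings. Deliver one matching per round.
\end{proof}

As the schedule is known, a recipient can tell what each message means without a header.

\section{Algorithm for \texorpdfstring{$[\US:\US:\AS]$}{[US:US:AS]}}\label{sec:main}

\begin{theorem}\label{thm:main}
Over any semiring, every instance of $[\US:\US:\AS]$ can be solved deterministically in $O(d^{9/5})$ rounds of the supported low-bandwidth model.
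\end{theorem}

Put $q=\lceil d^{1/5}\rceil$, so that $d\le q^5$ and $q^9=O(d^{9/5})$.

\subsection{Constructing the jobs}

\begin{lemma}\label{lem:jobs}
The triangles of an instance of $[\US:\US:\AS]$ can be partitioned into at most $2n$ jobs such that each job uses at most $3q^9$ edges and each edge is used by at most $q^4$ jobs.
\end{lemma}
\begin{proof}
\emph{Groups.} For each non-apex $v$, split the apexes adjacent to $v$ into at most $q^2$ groups of size at most $q^3$. Write $x\sim_v y$ if $x$ and $y$ belong to the same group of $v$. In that case both are adjacent to $v$.

\emph{Bundles.} Put two triangles $\{x,u,v\}$ and $\{y,u,v\}$ with the same base $\{u,v\}$ in the same bundle if $x\sim_u y$ and $x\sim_v y$. A bundle is determined by its base, a group of $u$ and a group of $v$. Hence each base has at most $q^4$ bundles, and there are at most $q^4dn\le q^9n$ bundles in total. Pick any triangle from each bundle, and call its apex the \emph{leader} of the bundle.

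\emph{Jobs.} Let $b(\ell)$ be the number of bundles led by an apex $\ell$. Each of them contains a different triangle through $\ell$, so $b(\ell)\le d^2\le q^{10}$. Divide these bundles into $\lceil b(\ell)/q^9\rceil\le q$ jobs, all led by $\ell$, with at most $q^9$ bundles each. The total number of jobs is at most $\sum_\ell(1+b(\ell)/q^9)\le 2n$.

\emph{Counting.} A job uses at most $q^9$ bases, one per bundle. A base is used by at most $q^4$ jobs, again one per bundle. For the legs, the definition of a bundle shows that
\begin{equation}\label{eq:key}
\text{if a job led by $\ell$ uses the leg $\{x,v\}$ with apex $x$, then $x\sim_v\ell$.}
\end{equation}
Given a job, this leaves at most $2d$ choices for $v$, a neighbor of $\ell$, and then at most $q^3$ choices for $x$. So a job uses at most $q^9+2dq^3\le3q^9$ edges. Given a leg, it leaves at most $q^3$ choices for $\ell$, each leading at most $q$ jobs. So a leg is used by at most $q^4$ jobs.
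\end{proof}

\subsection{Routing}

\begin{proof}[Proof of \cref{thm:main}]
Give each computer at most two of the jobs from \cref{lem:jobs}. The algorithm has two steps.
\begin{enumerate}
\item For each job and each input edge that it uses, the holder of the edge sends its value to the computer of the job.
\item For each job and each output edge $\{i,k\}$ that it uses, the computer of the job adds up $A_{ij}B_{jk}$ over the triangles $\{i,j,k\}$ of the job. It sends this sum to the holder of $\{i,k\}$.
\end{enumerate}
The holder of $\{i,k\}$ reports the total of the sums it has received for that edge, or $0$ if there are none. Every triangle is in exactly one job, so by \eqref{eq:sum} this total is $X_{ik}$.

In step 1 a computer sends at most $2dq^4\le2q^9$ messages and receives at most $6q^9$. In step 2 it sends at most $6q^9$ and receives at most $dq^4\le q^9$. By \cref{lem:schedule}, the two steps take at most $12q^9=O(d^{9/5})$ rounds.
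\end{proof}

\section{Faster algorithm}\label{sec:fast}

Two changes improve the exponent. We make the groups of different nodes consistent with each other, which reduces the number of bundles. We also pass values through relays, so that only the number of edges per job matters.

\begin{theorem}\label{thm:fast}
Over any semiring, every instance of $[\US:\US:\AS]$ can be solved deterministically in $O(d^{3/2})$ rounds of the supported low-bandwidth model.
\end{theorem}

Put $s=\lceil\sqrt d\,\rceil$.

\subsection{Consistent groups}

\begin{lemma}\label{lem:colored}
The triangles of an instance of $[\US:\US:\AS]$ can be partitioned into at most $2n$ jobs that use at most $5ds$ edges each.
\end{lemma}
\begin{proof}
A \emph{wedge} is a path of length two between distinct apexes. Each apex is an end of at most $2d^2$ wedges. Color the apexes with $s$ colors so as to minimize the number of \emph{monochromatic} wedges, those whose ends have the same color. For any apex $x$, some color occurs at the far end of at most $2d^2/s\le2ds$ of the wedges at $x$. Giving $x$ that color cannot improve the coloring, so $x$ is an end of at most $2ds$ monochromatic wedges.

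For each non-apex $v$, group the apexes adjacent to $v$ by color, and define bundles and leaders as in \cref{lem:jobs}. A bundle is now determined by a base and a color, so there are at most $dsn$ bundles. Divide the $b(\ell)$ bundles led by $\ell$ into $\lceil b(\ell)/(ds)\rceil$ jobs of at most $ds$ bundles each. This gives at most $2n$ jobs.

A job led by $\ell$ uses at most $ds$ bases. Property \eqref{eq:key} still holds, so for each leg $\{x,v\}$ that the job uses, either $x=\ell$ or the path $\ell,v,x$ is a monochromatic wedge. The job therefore uses at most $ds+2d+2ds\le5ds$ edges.
\end{proof}

\subsection{Routing through relays}

The choice of relays below is the one used for the inputs in \cite[Lemma 8]{GSV}. We apply it to the outputs as well.

\begin{proof}[Proof of \cref{thm:fast}]
Give each computer at most two of the jobs from \cref{lem:colored}. Let the \emph{weight} of an edge be the number of jobs that use it. The total weight is at most $10dsn$. Each weight is at most $d$, because every edge lies in at most $d$ triangles: the third node is a neighbor of the apex if the edge is a leg, and an apex adjacent to both ends if it is a base.

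Take the edges of positive weight one at a time, and assign each to a computer with the least total weight so far, called its \emph{relay}. That least weight never exceeds the final average, which is at most $10ds$. So each computer ends with total weight at most $10ds+d\le11ds$, and in particular it is the relay of at most $11ds$ edges.

First, the holders send the values of the input edges to their relays. Next, we run steps 1 and 2 from the proof of \cref{thm:main} with the relays in place of the holders. Finally, the relays send the finished elements of $X$ to their holders. An output edge of weight zero lies in no triangle, and its holder reports $0$. In each of these four stages every computer sends and receives at most $11ds$ messages. By \cref{lem:schedule}, the algorithm takes at most $44ds=O(d^{3/2})$ rounds.
\end{proof}

\end{document}
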